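# Answer-Monotone Crowdsourcing with Assured Accuracy Has Target-Averaged Regret Exponent 3/5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the assured accuracy bandit, a requester must meet an error target on each of $T$ tasks while learning the qualities of $n$ workers. An ex-post monotone rule never gives a worker more tasks for bidding higher. We ask what it costs to ensure that no worker gets more tasks for *answering worse*. For majority voting, with regret averaged over the targets that the whole crowd can meet, the optimal regret is $\min\{T^{3/5},\sqrt{2^nT}\}$, up to factors polynomial in $n$ and $\log T$. Up to such factors, monotonicity in bids alone allows $\sqrt T$, while exploration separated rules need $T^{2/3}$.

**Categories and Subject Descriptors:** I.2.6 [Learning]; I.2.11 [Distributed Artificial Intelligence]

**Keywords:** Mechanism Design, Multi-armed Bandit, Crowdsourcing, Strategic Answers

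## 1. INTRODUCTION

Suppose a publisher sends each claim in its articles to a panel of freelance fact checkers and accepts the majority verdict. It wants the cheapest panel that keeps the error probability below a target, and it learns who is reliable from past verdicts. The checkers are paid per claim and want more work. A checker can misstate its cost, but it can also make mistakes on purpose, and these change whom the publisher tests and hires later.

Jain, Gujar, Zoeter and Narahari [1] introduced this hiring problem as the Assured Accuracy Bandit (AAB). Their CCB algorithm hires everyone until it can certify an optimal team, and it is monotone in bids. They ask for monotone algorithms with lower regret. The bounds in [1] and in the journal version [2] depend on a gap $\Delta$ between the target and the errors of the teams. With $2^n$ teams, this gap can be exponentially small throughout an interval of targets.

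We ask what it costs to be monotone in *answers*. For workers paid a fixed wage per task, this is the condition under which deliberate mistakes do not pay. For a worst-case target every rule has linear regret (Section 4.3), so we fix the crowd and average the regret over the target. For majority voting on crowds of at most $n$ workers, with $n$ and $T$ sufficiently large, we prove the following rates up to factors polynomial in $n$ and $\log T$.

| Requirement on the rule | Optimal averaged regret |
|---|---|
| None, or monotone in bids | $\sqrt T$ |
| Monotone in answers, or in answers and bids | $\min\{T^{3/5},\sqrt{2^nT}\}$ |
| Exploration separated, like CCB | at least $\min\{T^{2/3},\sqrt{2^nT}\}$ |

Thus monotonicity in bids is free at this scale, while monotonicity in answers costs a factor exponential in $n$ until the regret reaches $T^{3/5}$.

The reason is as follows. The cheap, safe way to test a newcomer is to use a slightly dearer team that drops a regular worker. The test is needed only when the regular is good enough to make a cheaper team plausible. An answer monotone rule must drop the regular just as often when it is slightly worse, even though no test is then needed.

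The closest work on strategic performance is by Esmaeili, Shin and Slivkins [3], following Braverman et al. [4]. They show that in ordinary bandits, UCB already rewards an arm that switches to its top performance. Hou, Tan and Zhong [5] study per-round safety in semi-bandits without incentives. Averaging over a parameter to discount borderline instances goes back to loose competitiveness [6] and the smoothed gaps of Beier and Vöcking [7]. We borrow phased elimination from [8]. From Babaioff, Kleinberg and Slivkins [9] we borrow bid-independent sampling rounds and payments by resampling.

## 2. THE MODEL

Worker $i\in\mathcal N=\{1,\dots,n\}$ has cost $c_i\in[0,1]$ and unknown quality $q_i\in[1/2,1]$. A *team* is a nonempty set of workers. Write $c(S)=\sum_{i\in S}c_i$ and $C=c(\mathcal N)$.

The error $f_S(q)\in[0,1]$ of team $S$ depends only on its members' qualities, is nonincreasing in each, and satisfies
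$$|f_S(q)-f_S(q')|\le n\|q-q'\|_\infty .$$
This covers the exact error of majority voting with ties broken by a fair coin. It also covers the surrogate $\tilde P$ of [1].

The true labels are independent fair coins. On each task, worker $i$ sees only a private signal, which is correct with probability $q_i$, independently of everything else. An *honest* worker reports its signal. The *table* $Z\in\{0,1\}^{n\times T}$ records whether each worker's report on each task would be correct.

### 2.1 Assured Accuracy and Averaged Regret

A rule knows the bids, the horizon $T$ and the target $e\in(0,1)$. On task $t$ it hires a set $H_t$ and names the voters $V_t\subseteq H_t$. It then sees the reports of $H_t$ and the true label. We allow $V_t\ne H_t$ because an extra vote can harm a majority.

A team is *feasible* if $f_S(q)<e$, and a task is *safe* if its voters are feasible. As in [1], we consider only *admissible* targets, those for which $\mathcal N$ is feasible. A rule is *assuring* if, for honest workers and every admissible target, all tasks are safe with probability at least $1-1/T$.

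Let OPT be the least cost of a feasible team. With truthful bids and honest workers, define
$$R(q,e)=\mathbb E\sum_{t=1}^T\big(c(H_t)-\mathrm{OPT}\big)_+,\qquad \bar R(q)=\int_{f_{\mathcal N}(q)}^1R(q,e)\,de .$$
We call $\bar R$ the *averaged regret*. Rules are assumed measurable in $e$.

### 2.2 Monotonicity in Bids and in Answers

A rule is:

- *bid monotone* (ex-post monotone in [1]) if, for every table, lowering $j$'s bid never lowers $j$'s number of tasks;
- *answer monotone* if, for all bids and tables, changing an entry in row $j$ from 0 to 1 never lowers $j$'s number of tasks;
- *weakly answer monotone* if, on admissible instances with honest workers, $j$'s expected number of tasks is nondecreasing in $q_j$.

Our upper bound achieves the stronger answer property, and our lower bound assumes only the weak one.

**Lemma 2.1** *Suppose each worker earns a fixed positive profit per task and the other workers are honest. Under an answer monotone rule, honesty maximizes a worker's expected profit among all adaptive strategies. Conversely, if honesty is always optimal, the rule is weakly answer monotone.*

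*Proof.* Condition on the other rows and on the rule's coins. Under any strategy, each report of $j$ is correct with probability at most $q_j$ given the past. So row $j$ can be coupled to lie below an honest row, which proves the first claim. For the converse, $j$ can imitate any quality $q'\in[1/2,q_j)$ by flipping each signal with probability $(q_j-q')/(2q_j-1)$. ∎

## 3. THE ALGORITHMS

Let $g=\lceil\ln(2nT)\rceil$. Both algorithms run phases $\ell=1,\dots,L$, stopping if the tasks run out. Phase $\ell$ has one block $(\ell,i)$ of $g4^\ell$ tasks for each worker $i$.

**Estimates.** Set $x^0_i=3/4$. Let $z^\ell_i$ be the larger of $1/2$ and the mean of row $i$ over block $(\ell,i)$. Define
$$x_i^\ell=\operatorname{median}\big(x_i^{\ell-1}-2^{-\ell},\;z_i^\ell,\;x_i^{\ell-1}+2^{-\ell}\big)\in[1/2,1].$$
This number is defined from the table whether or not $i$ is hired. It does not depend on the bids, and it is a nondecreasing function of row $i$ alone.

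Let $\mathcal G$ be the event that $|z_i^\ell-q_i|\le2^{-\ell}$ for all workers and all completed phases. It does not depend on $e$ or the bids. By Hoeffding's inequality it fails with probability at most $2nT\exp(-2g)\le1/T$.

On $\mathcal G$ we have $|x_i^\ell-q_i|\le2^{-\ell}$, by induction. Indeed, the intervals of radius $2^{-\ell}$ around $x_i^{\ell-1}$ and around $q_i$ intersect. Projecting a point of the second onto the first therefore keeps it in the second.

**Families of teams.** Put $r_\ell=n2^{-\ell}$ and
$$\mathcal F_\ell(\tau)=\{S:f_S(x^\ell)<\tau\}\cup\{\mathcal N\},\qquad \mathcal F(\tau)=\{S:f_S(q)<\tau\}\cup\{\mathcal N\}.$$
A superscript $i$ restricts a family to the teams containing $i$. Then
$$\mathcal F_{\ell-1}(\tau-r_\ell)\subseteq\mathcal F_\ell(\tau)\subseteq\mathcal F_{\ell-1}(\tau+r_\ell)\quad\text{for every table},\tag{1}$$
$$\mathcal F(\tau-r_\ell)\subseteq\mathcal F_\ell(\tau)\subseteq\mathcal F(\tau+r_\ell)\quad\text{on }\mathcal G.\tag{2}$$

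Order the teams by reported cost, breaking ties by a fixed order. We write $\prec$ for this order and take minima with respect to it. It has the following property.

**(P)** Lowering $j$'s bid preserves the order of two teams that both contain $j$ or both omit $j$. It can only move a team containing $j$ ahead of one that omits $j$.

**Active workers.** Given margins $h_0\ge h_1\ge\dots\ge0$, define
$$B_\ell=\min\mathcal F_\ell(e-r_\ell-h_\ell),\qquad \mathcal K_\ell=\{S\in\mathcal F_\ell(e+r_\ell):S\preceq B_\ell\}.$$
So $B_\ell$ is the cheapest team certified for a stricter target, and $\mathcal K_\ell$ consists of its plausible rivals. A worker is *active at level $\ell$* if it belongs to a team in $\mathcal K_\ell$. Since $r_0\ge1$, we have $B_0=\mathcal N$ and everyone is active at level 0.

---

**ALGORITHM 1: Margin Confidence Bound (MCB)**

1. Hire $\mathcal N$ in phase 1.
2. In block $(\ell+1,i)$, for $1\le\ell<L$, hire the voters
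$$V=\min\big(\mathcal F_\ell(e-r_\ell-h_{\ell-1})\cup\mathcal F^i_\ell(e-r_\ell)\big).$$
3. If $i$ is active at level $\ell$ and $i\notin V$, also hire $i$ in that block, without a vote.
4. After phase $L$, hire $\min\mathcal F_L(e-r_L)$.

---

**ALGORITHM 2: Fallback Confidence Bound (FCB)**, with $h_\ell=10r_\ell$

1. Hire $\mathcal N$ in phase 1.
2. In block $(\ell+1,i)$, for $1\le\ell<L$, hire $B_\ell$ if $i$ is not active at level $\ell$.
3. Otherwise let $E_m=\min\mathcal F_m^i(e-r_m)$. Hire $E_m$ for the largest $m\in\{1,\dots,\ell\}$ with $E_m\preceq B_{m-1}$. If there is none, hire $\mathcal N$.
4. After phase $L$, hire $\min\mathcal F_L(e-r_L)$.

---

MCB favours worker $i$ in its own block by holding the teams that omit $i$ to a stricter target. It does so whether or not $i$ needs testing. FCB changes the team only when $i$ needs testing.

Both are defined from the whole table, so we must check that they can be run.

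**Lemma 3.1** *For every table, both algorithms need only the entries that they observe. Both are assuring.*

*Proof.* By (1), $B_{\ell-1}\in\mathcal F_\ell(e-r_\ell-h_{\ell-1})$, so $B_\ell\preceq B_{\ell-1}$. Also by (1), every $S\in\mathcal F_\ell(e+r_\ell)$ with $S\preceq B_{\ell-1}$ lies in $\mathcal K_{\ell-1}$. In particular, $\mathcal K_\ell\subseteq\mathcal K_{\ell-1}$.

A worker $i$ active at level $\ell-1$ was therefore active at all earlier levels, and was hired in blocks $(1,i),\dots,(\ell,i)$. Hence $f_S(x^\ell)$ is known for every $S\in\mathcal K_{\ell-1}$. So for each $\tau\le e+r_\ell$, the algorithm can list all $S\in\mathcal F_\ell(\tau)$ with $S\preceq B_{\ell-1}$.

These lists determine $B_\ell$ and $\mathcal K_\ell$. They determine $V$ and the final team, whose defining families contain $B_{\ell-1}$ and $B_{L-1}$ respectively. They also decide whether $E_\ell\preceq B_{\ell-1}$, and identify $E_\ell$ when it is.

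Every voting team lies in some $\mathcal F_m(e-r_m)$, so it is feasible on $\mathcal G$ by (2). ∎

## 4. KEY RESULTS

### 4.1 Upper Bounds

The bounds in this subsection hold for every error function of Section 2, every $q$ and every cost vector.

**Theorem 1** *MCB is bid monotone and answer monotone. With $h_\ell=2r_\ell+\sqrt{r_\ell}$ and a suitable $L$ depending only on $n$ and $T$,*
$$\bar R=O\big(Cn^{6/5}g^{2/5}\,T^{3/5}\big).$$
*With $h_\ell=0$ and another such $L$, $\bar R=O\big(Cn^{3/2}\sqrt{g\,2^nT}\big)$.*

**Theorem 2** *FCB is bid monotone. With a suitable $L$ depending only on $n$ and $T$, $\bar R=O\big(Cn^{3/2}g\sqrt T\big)$.*

We first collect the facts that both proofs use. Let
$$S(\tau)=\min\mathcal F(\tau),\qquad S_i(\tau)=\min\mathcal F^i(\tau),\qquad \varphi(\tau)=c(S(\tau)).$$
All three are nonincreasing in $\tau$, and $\varphi(e)=\mathrm{OPT}$ for admissible $e$. The jumps of $\varphi$ total at most $C$. A jump at $y$ contributes to $\varphi(e-s)-\varphi(e)$ exactly when $e\in(y,y+s]$. So for any measurable set $Y$ of targets,
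$$\int_Y\big(\varphi(e-s)-\varphi(e)\big)\,de\le C\sup_y\big|Y\cap(y,y+s]\big|\le Cs.\tag{3}$$

The failure of $\mathcal G$ adds at most $C$ to $\bar R$, so all regret bounds below are on $\mathcal G$. The *loss* of a task is its regret integrated over admissible targets, and it never exceeds $C$. By (2) and (3), a task after phase $L$ has loss at most $2Cr_L$.

If $i$ is active at level $\ell$, then (2) gives
$$S_i(e+2r_\ell)\preceq S(e-2r_\ell-h_\ell).\tag{4}$$
The next lemma shows that the targets at which $i$ is active but expensive to test are sparse.

**Lemma 4.1** *If $S_i(e_1+a)\preceq S(e_1-b)$ and $S(e_2-b')\prec S_i(e_2-a')$, then $e_2-e_1\notin[a+a',\,b'-b]$.*

*Proof.* Otherwise $S_i(e_2-a')\preceq S_i(e_1+a)\preceq S(e_1-b)\preceq S(e_2-b')$, a contradiction. ∎

**Proof of Theorem 1.** *Monotonicity.* Take any union of families $\mathcal F_\ell(\tau)$ and $\mathcal F_\ell^i(\tau')$ with fixed arguments. Improving row $j$ removes no team from it and adds only teams that contain $j$. So if its minimum contains $j$, it still does after the improvement. By (P), the same holds when $j$ lowers its bid.

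This covers Steps 2 and 4. It also covers Step 3, because $j$ is active at level $\ell$ exactly when
$$j\in\min\big(\mathcal F_\ell(e-r_\ell-h_\ell)\cup\mathcal F_\ell^j(e+r_\ell)\big).$$
Both monotonicity properties thus hold task by task.

*Regret with $h_\ell=2r_\ell+\sqrt{r_\ell}$.* Fix block $(\ell+1,i)$ and write $r=r_\ell$. By (2), $c(V)\le\varphi(e-2r-h_{\ell-1})$. By (3), the voters contribute a loss of at most $C(6r+\sqrt{2r})$.

Suppose Step 3 adds $i$. Then (4) holds. Since $i\notin V$, we have $V\in\mathcal F_\ell(e-r-h_{\ell-1})$ and $V\prec\min\mathcal F_\ell^i(e-r)$. By (2),
$$S(e-h_{\ell-1})\prec S_i(e-2r).\tag{5}$$
By Lemma 4.1, no two targets satisfying both (4) and (5) are at a distance in
$$[4r,\;h_{\ell-1}-h_\ell-2r]=[4r,\;(\sqrt2-1)\sqrt r].$$
Such targets therefore occupy measure at most $4r$ in any interval of length $(\sqrt2-1)\sqrt r$. Their total measure is at most $4r+10\sqrt r$.

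Each task in the block thus has loss $O(C\min\{1,r+\sqrt r\})=O(C\sqrt r)$. Summing over the phases,
$$\bar R=O\big(Cn^{3/2}g\,2^{3L/2}+CnT2^{-L}\big).$$
Take the least $L\ge1$ with $2^L\ge(T/(g\sqrt n))^{2/5}$. This gives the first bound. Here and below, if the lower limit on $2^L$ is less than 1, the claimed bound exceeds $CT$ and is trivial.

*Regret with $h_\ell=0$.* Suppose no $f_S(q)$ lies within $2r_\ell$ of $e$. Then (2) gives $\mathcal K_\ell=\{S(e)\}$ and $V=S(e)$, so phase $\ell+1$ has no regret. The remaining targets have measure at most $2^n\cdot4r_\ell$. Hence
$$\bar R=O\big(Cn^2g\,2^n2^L+CnT2^{-L}\big).$$
Take the least $L\ge1$ with $2^L\ge\sqrt{T/(ng2^n)}$. ∎

**Proof of Theorem 2.** *Monotonicity.* Worker $i$ is inactive exactly when $B_\ell\prec\min\mathcal F_\ell^i(e+r_\ell)$. So FCB goes through a fixed list of tests of the form "hire $\min\mathcal A$ if it precedes $\min\mathcal B$", strictly or weakly, and hires $\mathcal N$ if all fail. The families $\mathcal A$ and $\mathcal B$ do not depend on the bids.

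Suppose $j$ is hired and then lowers its bid. By (P), a test that passed with a team containing $j$ still passes with that team. Also by (P), a test that now passes with a team omitting $j$ passed before. So the first test to pass, if there is one, selects a team containing $j$. Step 4 is monotone as in Theorem 1.

*Regret.* Fix block $(\ell+1,i)$. Step 2 costs at most $\varphi(e-12r_\ell)$, so it contributes a loss of at most $12Cr_\ell$.

Suppose Step 3 hires $E_\kappa$, where $\kappa=0$ means that it hires $\mathcal N$. For $\kappa\ge1$ the cost is at most $c(B_{\kappa-1})\le\varphi(e-24r_\kappa)$. The same bound holds for $\kappa=0$, since $\varphi(e-24r_0)=C$.

For every $m$ with $\kappa<m\le\ell$ we have $B_{m-1}\prec E_m$, so (2) gives
$$S(e-20r_m)\prec S_i(e-2r_m).\tag{6}$$
Let $Y_\kappa$ be the set of targets that satisfy (4), and satisfy (6) for all these $m$. By Lemma 4.1, distances within $Y_\kappa$ avoid each interval
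$$[2r_\ell+2r_m,\;20r_m-12r_\ell]\supseteq[4r_m,8r_m].$$
For $\kappa<\ell$, these intervals cover $[4r_\ell,4r_\kappa]$. So $Y_\kappa$ meets every interval of length $4r_\kappa$ in measure at most $4r_\ell$. This is trivially true for $\kappa=\ell$ as well.

By (3) with $s=24r_\kappa$, each $\kappa$ contributes a loss of at most $24Cr_\ell$. A task in the block therefore has loss $O(C\ell r_\ell)$, and
$$\bar R=O\big(Cn^2gL2^L+CnT2^{-L}\big).$$
Take the least $L\ge1$ with $2^L\ge\sqrt{T/n}/g$, and note that $L=O(g)$. ∎

### 4.2 Payments

When costs are private, we use a form of the resampling transformation of [9]. Let $\gamma=1/(nT)$. Independently for each worker, let $\xi=1$ with probability $1-\gamma$, and let $\xi$ be uniform on $(0,1)$ otherwise. Replace the worker's bid $b\in[0,1]$ by $1-(1-b)\xi$, and pay it the following wage per task:
$$b+(1-b)\,\mathbb I[\xi<1]\Big(\frac{1-\gamma}{\gamma}+\ln\frac1\xi\Big).$$

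**Corollary 4.2** *With these payments, MCB and FCB remain assuring, and $\bar R$ grows by at most $C$. For every table, truthful bidding maximizes expected profit and never yields a loss. Under MCB, if the others answer honestly, a worker also cannot gain by combining*

- *any bid with answer flips chosen in advance, or*
- *a bid at or above its cost with any adaptive answering strategy.*

*Proof.* Safety on $\mathcal G$ does not depend on the bids, and all bids are unchanged with probability at least $1-1/T$.

Fix the table and the others' resampled bids. Let $y(z)$ be the worker's number of tasks when the algorithm sees its bid as $z$, and let $\bar y(b)=\mathbb E\,y(1-(1-b)\xi)$. For an independent uniform $U$, the product $U\xi$ has density $1-\gamma+\gamma\ln(1/v)$ on $(0,1)$. So the expected payment in excess of the bid is
$$(1-b)\,\mathbb E\,y\big(1-(1-b)U\xi\big)=\int_b^1\bar y(z)\,dz .$$
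A worker of cost $c$ expects the profit $(b-c)\bar y(b)+\int_b^1\bar y$. Since $\bar y$ is nonincreasing, this is largest at $b=c$. The wage is always at least $b$.

If $b\ge c$, then given the coins the profit per task is fixed and nonnegative. So honesty is optimal by Lemma 2.1, and then $b=c$ is optimal. If the flips are chosen in advance, the table is independent of the coins. We may then first replace $b$ by $c$, and afterwards remove the flips. ∎

### 4.3 Lower Bounds

A rule is *exploration separated* if it hires $\mathcal N$ until some stopping time and then hires one fixed set for all remaining tasks. CCB has this form.

**Theorem 3** *Let $f$ be the exact error of majority voting, and let $n\equiv2\pmod4$ be sufficiently large. There are public costs such that every assuring rule, randomized or not, satisfies the following.*

*(a) If $T\ge2^{3n}$, then $\sup_q\bar R(q)=\Omega(\sqrt T/n)$.*

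*(b) If the rule is weakly answer monotone and $T\ge2^{5n}$, then $\sup_q\bar R(q)=\Omega(\sqrt{2^nT}/n^7)$.*

*(c) If the rule is exploration separated and $T\ge2^{3n}$, then $\sup_q\bar R(q)=\Omega(\sqrt{2^nT}/n^6)$.*

Taking the largest permitted $n$, which is $\Theta(\log T)$, gives $\Omega(T^{3/5}/\log^7T)$ in (b) and $\Omega(T^{2/3}/\log^6T)$ in (c). With Theorems 1 and 2, this proves the table in Section 1.

**The crowd.** Write $n=2k$, so that $k$ is odd. Set
$$d=2^{-n-2},\quad u_i=d\,(2+1/n)^{i-1},\quad c_i=(1+u_i)/2,$$
$$p=\tfrac12+n^{-1/2},\quad \eta=n^{-3},\quad \delta=d\,n^{-5},\quad \bar q_i=p+\eta u_i .$$
Then $\sum_iu_i<1/2$. Define the boxes
$$Q=\prod_i[\bar q_i,\bar q_i+\delta],\qquad Q^*=\{q:\|q-\bar q\|_\infty\le2\delta\}.$$
All qualities in $Q^*$ are within $\eta$ of $p$. Finally, let
$$\theta=\binom{k-1}{(k-1)/2}\big(p(1-p)\big)^{(k-1)/2}=\Theta(n^{-1/2}),\qquad\sigma=\theta\eta d/2 .$$
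A *$k$-team* is a team with $k$ members. We list the $k$-teams in increasing order of $\sum_{i\in S}2^i$.

**Lemma 4.3** *For large $n$, the following hold throughout $Q^*$.*

*(i) Raising the quality of a member of a $k$-team by $s$ lowers the team's error by between $\theta s/2$ and $2\theta s$.*

*(ii) Compared with any earlier $k$-team, a later one costs at least $d/2$ more and has error at least $\sigma$ smaller.*

*(iii) Compared with any $k$-team, a smaller team has error at least $\sigma$ larger, a larger team costs at least $1/4$ more, and $\mathcal N$ has smaller error.*

*Proof.* The error of a $k$-team is affine in each quality. Its slope is minus the probability that the other members split evenly. This probability is within $k\eta$ of $\theta$, so it lies in $\theta(1\pm\varepsilon)$ with $\varepsilon=O(n^{-3/2})$. This gives (i).

For (ii), let $S$ come after $S'$. The largest index $b$ on which they differ belongs to $S$. Writing $u(S)=\sum_{i\in S}u_i$,
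$$D:=u(S)-u(S')\ge u_b-\sum_{i<b}u_i=\frac{u_b+nd}{n+1}\ge\max\Big\{d,\frac{u_b}{n+1}\Big\}.$$
The cost difference is $D/2\ge d/2$. Now turn $S'$ into $S$ by exchanging one member at a time. Using $\sum_{i\le b}u_i\le2u_b$, we get
$$f_{S'}-f_S\ge\theta\eta D-2\varepsilon\theta\eta u_b-4\theta n\delta\ge\theta\eta D\big(1-2\varepsilon(n+1)-4/n\big)\ge\sigma .$$

In (iii), the cost claim follows from $\sum_iu_i<1/2$. Let $M_s$ be the accuracy of $s$ voters of quality $p$. For odd $s$, we have $M_{s+1}=M_s$ and
$$M_{s+2}-M_s=\binom{s}{(s+1)/2}\big(p(1-p)\big)^{(s+1)/2}(2p-1)>0 .$$
This difference is $\Theta(1/n)$ for $s=k-2$ and $s=k$. Moving all qualities by at most $\eta$ changes any accuracy by at most $n\eta=n^{-2}$. The error claims follow. ∎

**Proof of Theorem 3.** Let $R^*=\sup_{q\in Q^*}\bar R(q)$, and fix a width $w\in(0,\delta]$. Write $\mathbf 1_j$ for the $j$th unit vector.

*Step 1: borderline instances.* For $J\subseteq\{3,\dots,n\}$ with $|J|=k-1$, the teams $W_J=J\cup\{1\}$ and $X_J=J\cup\{2\}$ are consecutive in the list. Define
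$$G_J=\{(q,e):q\in Q,\ f_{W_J}(q)-\theta w/2<e\le f_{W_J}(q)\}.$$
Since $3\theta\delta\le\sigma$, Lemma 4.3 gives two facts for $(q,e)\in G_J$:

- At $q-s\mathbf 1_j$, for any $j\in J$ and $0\le s\le\delta$, the team $W_J$ is infeasible and $X_J$ is optimal.
- At $q^+=q+w\mathbf 1_1$, the team $W_J$ is optimal.

In all these instances $e$ is admissible and no team smaller than $k$ is feasible. A safe task that does not hire exactly the optimal team has regret at least $d/2$. The expected number of unsafe tasks is at most 1.

The sets $G_J$ are disjoint, because they have different optimal teams. Their union $G$ has volume
$$|G|=|Q|\binom{n-2}{k-1}\frac{\theta w}2=\Theta\Big(\frac{|Q|\,w}{nd}\Big).\tag{7}$$

*Step 2: worker 1 must be tested.* Fix $(q,e)\in G_J$. Let $N_1(q,e)$ be the expected number of tasks given to worker 1. Let $\mathcal E$ be the event that $H_t=W_J$ for some $t$. By Step 1,
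$$\Pr_q(\mathcal E)\le\frac1T,\qquad \Pr_{q^+}(\mathcal E)\ge1-\frac1T-\frac{2R(q^+,e)}{Td}.$$
The two instances differ only in worker 1. By the chain rule, the KL divergence from the transcript law under $q$ to that under $q^+$ is
$$K=N_1(q,e)\,\mathrm{kl}(q_1,q_1+w)\le5w^2N_1(q,e).$$
By Pinsker's inequality, the two probabilities of $\mathcal E$ differ by at most $\sqrt{K/2}\le1/2+K/4$. As $T\ge8$,
$$1\le\frac{8R(q^+,e)}{Td}+5w^2N_1(q,e).\tag{8}$$
We will integrate (8) over $G$. By Fubini's theorem, both $\int_GR(q^+,e)$ and $\int_GR(q,e)$ are at most $|Q|R^*$.

*Step 3: parts (a) and (c).* For (a), take $w=1/(4\sqrt T)\le\delta$ and use $N_1\le T$. Then (8) gives $R(q^+,e)=\Omega(Td)$, which for fixed $n$ is the linear worst-case regret mentioned in Section 1. Integrating and using (7) gives $R^*=\Omega(wT/n)$.

For (c), the event $\mathcal E$ is determined when exploration ends. So in (8) we may replace $N_1$ by the expected length of exploration, which is at most $4R(q,e)$ by Lemma 4.3(iii). Integrating gives
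$$R^*=\Omega\big(n^{-1}\min\{wT,\,1/(wd)\}\big).$$
Take $w=\sqrt{2^n/T}/(4n^5)\le\delta$.

*Step 4: a cheap test drops a regular.* For (b), let $O_j(q,e)$ be the expected number of tasks on which $j$ is not hired. Consider a safe task that hires worker 1 at $(q,e)\in G_J$. If it hires more than $k$ workers, its regret is at least $1/4$. Otherwise it hires a $k$-team other than $W_J$, and so omits a member of $J$. Hence
$$N_1(q,e)\le1+4R(q,e)+\sum_{j\in J}O_j(q,e).\tag{9}$$
For $j\in J$ and $0\le s\le\delta$, worker $j$ belongs to the optimal team at $q-s\mathbf 1_j$. Weak answer monotonicity therefore gives
$$O_j(q,e)\le O_j(q-s\mathbf 1_j,e)\le1+\frac2d\,R(q-s\mathbf 1_j,e).\tag{10}$$

*Step 5: the omissions spread to many instances.* Let $G^j=\bigcup_{J\ni j}G_J$. Translate it by $-s\mathbf 1_j$ for $s=0,w,\dots,\lfloor\delta/w\rfloor w$.

These translates are disjoint. Indeed, suppose the translates by $s$ and $s'$ share a point. Its optimal team determines $J$, so it comes from two points $(q,e),(q',e)$ of the same $G_J$. The errors of $W_J$ at $q$ and $q'$ differ by less than $\theta w/2$. Lemma 4.3(i) then gives $|s-s'|<w$, so $s=s'$.

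There are at least $\delta/w$ translates, and their quality vectors lie in a box of volume $2|Q|$ inside $Q^*$. Averaging (10) over $s$ and integrating gives
$$\int_{G^j}O_j\le|G|+\frac{4w}{\delta d}\,|Q|R^* .$$
Substitute this and (9) into the integral of (8):
$$\big(1-5(n+1)w^2\big)|G|\le|Q|R^*\Big(\frac8{Td}+20w^2+\frac{20nw^3}{\delta d}\Big).$$
Since $w\le\delta$, the left side is at least $|G|/2$. By (7),
$$R^*=\Omega\Big(\frac1n\min\Big\{wT,\ \frac1{wd},\ \frac{\delta}{nw^2}\Big\}\Big).$$
The three terms are the costs of not testing worker 1, of testing it as an extra hire, and of testing it by dropping a regular.

Take $w=\sqrt{2^n/T}\le4^{-n}\le\delta$. The first two terms are at least $\sqrt{2^nT}$. The third equals $T4^{-n}/(4n^6)$, which is at least $\sqrt{2^nT}/(4n^6)$ because $T\ge2^{5n}$. This proves (b). ∎

## 5. SUMMARY AND FUTURE WORK

For majority voting and regret averaged over the target, a worker's bid and its answers carry different prices. Monotonicity in bids preserves the exponent $1/2$. Monotonicity in answers raises it to $3/5$, which still beats the $2/3$ needed by any exploration separated rule. Neither of our algorithms needs a gap assumption, and both address the request in [1] for monotone rules with lower regret.

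Several questions remain. The lower bounds are proved for the exact majority error, not for the surrogate $\tilde P$. Theorem 3(b) applies to rules that must be monotone in quality, as they must under fixed wages; it does not cover mechanisms that secure honesty through bonuses for correct answers. Corollary 4.2 does not cover a worker who both underbids and adapts its mistakes to the history. The polynomial factors in $n$ are not tight. Finally, like CCB, both algorithms solve minimum-cost team problems exactly, and we make no claim about their running time.
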